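# Separating All Data Examples by a Single Concept: Proxies in Restricted Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeled knowledge base is separable in a signature Σ if some Σ-concept tells its positive examples from its negative ones. We ask when a single Σ-concept does this for all knowledge bases that share an ontology and are labeled according to a given target concept. We call such a concept a proxy for the target. Our main result is that the existence of proxies is undecidable in 𝒜ℒ𝒞ℐ, for both weak and strong separation, even if Σ omits only one concept name. In the strong case, this holds for every separation language between 𝒜ℒ𝒞ℐ and first-order logic. In contrast, it is decidable whether each of these knowledge bases is separated by an 𝒜ℒ𝒞ℐ-concept of its own (admitting helper symbols in the weak case), and whether a concept name has a weak proxy.

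## 1 Introduction

Concept learning in description logic (DL) aims to find a concept that fits positive and negative examples in a knowledge base (KB) [14]. The underlying decision problem is separability [6, 11]. In its *weak* version, the concept must be entailed at the positive examples and not entailed at the negative ones. In its *strong* version, its negation must be entailed at the negative ones. Jung, Lutz, Pulcini, and Wolter [9, 10] refine both problems by a signature Σ of admitted symbols, one motivation being to keep features such as gender out of the separating concept. For 𝒜ℒ𝒞ℐ, they prove 2ExpTime-completeness of strong separability and of *projective* weak separability, in which fresh helper symbols may be used.

These results concern one labeled KB, but a learned concept is meant to be applied to new data. Suppose that a concept $C_0$ classifies examples as desired but uses an excluded symbol. Can it be replaced by a Σ-concept that works on all data? Or suppose that $C_0$ is the excluded feature itself. Does excluding it achieve anything, or can a Σ-concept take its place on every database? Both are the same question. Call a labeled KB a *sample* if it uses the given ontology and is separated by $C_0$.

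> *Is there a single Σ-concept that separates all samples?*

We call such a concept a *proxy* for $C_0$. To our knowledge, the existence of proxies has not been studied.

Two decidable problems are close to it. Beth definability [4] asks for a Σ-concept with the same extension as $C_0$ in every model of the ontology. This is sufficient for a proxy to exist, but not necessary (Example 1). Rewritability into instance queries [5] asks for a concept with the same certain answers as a given query, but does not restrict the symbols of that concept. The undecidability results for separability in [9, 10] all rely on expressive means beyond 𝒜ℒ𝒞ℐ, such as ternary relations or nominals.

In this paper, we show that proxy existence is undecidable already in 𝒜ℒ𝒞ℐ. We also show that it is the demand for a *single* concept that causes this. The results for 𝒜ℒ𝒞ℐ are as follows.

| | weak | strong |
|---|---|---|
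| one given labeled KB [9] | 2ExpTime-complete (projective) | 2ExpTime-complete |
| every sample, each by its own concept | decidable (projective), Thm. 3 | in 2NExpTime, Thm. 5 |
| proxy for a concept name | in 3ExpTime, Thm. 2 | undecidable, Thm. 6 |
| proxy for any concept | undecidable, Thm. 4 | undecidable, Thm. 6 |

Both undecidability results hold with and without helper symbols, for ontologies and targets in 𝒜ℒ𝒞, and with only one excluded concept name. In the strong case, the target is that concept name, and the proxy may be taken from any language between 𝒜ℒ𝒞ℐ and first-order logic (FO).

The reductions are topological: a proxy exists iff a given loop in a simplicial complex is contractible. The idea of using contractibility comes from the undecidability of distributed tasks, due to Gafni and Koutsoupias [7] and Herlihy and Rajsbaum [8]. Our Lemma 5 adapts it to graph colorings. Undecidability results of a similar flavor for promise constraint satisfaction, based on tilings, are due to Larrauri [13]. The decision procedures combine the characterizations of [9] with the templates that link ontology-mediated queries to constraint satisfaction [2, 15].

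## 2 Preliminaries

We use standard notation for 𝒜ℒ𝒞ℐ [1]. Concepts are built from ⊤ and concept names using ¬, ⊓, and $\exists R.C$, where $R$ is a role name or its inverse. 𝒜ℒ𝒞 is the fragment without inverses. The *depth* of a concept is its nesting depth of quantifiers. An *ontology* $\mathcal O$ is a finite set of concept inclusions, and $\mathrm{sig}(\mathcal O)$ is its set of concept and role names. Unless stated otherwise, concepts and ontologies are in 𝒜ℒ𝒞ℐ.

Our inputs consist of an ontology $\mathcal O$, a *target* concept $C_0$, and a signature $\Sigma\subseteq\mathrm{sig}(\mathcal O)$. We assume that $\mathcal O$ is satisfiable and, adding a tautology if necessary, that $C_0$ occurs in $\mathcal O$.

A *database* $\mathcal D$ is a finite set of ground atoms over $\mathrm{sig}(\mathcal O)$. We also allow atoms $\top(c)$, which can be simulated by a dummy concept name. Databases are then the same as finite $\mathrm{sig}(\mathcal O)$-structures. Homomorphisms are always with respect to $\mathrm{sig}(\mathcal O)$. A model of the KB $\mathcal K=(\mathcal O,\mathcal D)$ is a model $\mathfrak A$ of $\mathcal O$ together with a homomorphism $c\mapsto c^{\mathfrak A}$ from $\mathcal D$. We say that $\mathcal D,a$ *admits* $E$ if $a^{\mathfrak A}\in E^{\mathfrak A}$ in some such model. Models of $\mathcal O$ are closed under disjoint unions.

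A *labeled KB* is a triple $(\mathcal K,P,N)$, where $P$ and $N$ are possibly empty sets of constants of $\mathcal D$. Let $\mathcal K\models C(a)$ for all $a\in P$. Then $C$ *weakly separates* $(\mathcal K,P,N)$ if $\mathcal K\not\models C(b)$ for all $b\in N$, and *strongly separates* it if $\mathcal K\models\neg C(b)$ for all $b\in N$. The labeled KB is weakly or strongly *Σ-separable* if there is such a $C$ with $\mathrm{sig}(C)\subseteq\Sigma$. We add *projectively* if only $\mathrm{sig}(C)\cap\mathrm{sig}(\mathcal O)\subseteq\Sigma$ is required.

We write $\mathfrak B,e\sim_\Sigma\mathfrak A,d$ if some 𝒜ℒ𝒞ℐ(Σ)-bisimulation contains $(e,d)$. We write $\mathfrak B,e\sim^f_\Sigma\mathfrak A,d$ if it can be chosen to be a partial function from $\mathfrak B$ to $\mathfrak A$. A *forest model* is a model that becomes a disjoint union of trees rooted at the constants when the edges between constants are removed. We use the following results.

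**Theorem 1 ([9, Theorems 1–3 and 7]).** *Let $(\mathcal K,P,N)$ be a labeled KB.*

1. *If $N=\{b\}$, then it is projectively weakly Σ-separable iff $\mathcal K$ has a forest model $\mathfrak A$ of finite outdegree such that $\mathfrak B,a^{\mathfrak B}\sim^f_\Sigma\mathfrak A,b^{\mathfrak A}$ holds for no model $\mathfrak B$ of $\mathcal K$ and no $a\in P$.*
2. *Projective weak Σ-separability is in 2ExpTime. It coincides with weak Σ-separability if the connected components of the positive examples in $\mathcal D$ are tree-shaped.*
3. *It is strongly Σ-separable iff there are no $a\in P$, $b\in N$, and models $\mathfrak A,\mathfrak B$ of $\mathcal K$ with $\mathfrak A,a^{\mathfrak A}\sim_\Sigma\mathfrak B,b^{\mathfrak B}$.*

Let $\mathrm{sub}(\mathcal O)$ be the set of subconcepts in $\mathcal O$, closed under single negation. The *type* $\mathrm{tp}(d)$ of an element of a model of $\mathcal O$ is the set of concepts from $\mathrm{sub}(\mathcal O)$ that it satisfies. The *type structure* $\mathfrak T$ has the set $T$ of all types as its domain. A type satisfies the concept names it contains, and $(t,t')\in R^{\mathfrak T}$ if some model of $\mathcal O$ has an $R$-edge from an element of type $t$ to one of type $t'$. This structure is computable in exponential time, and tp is a homomorphism from every model of $\mathcal O$ to $\mathfrak T$. The next lemma follows by induction on concepts.

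**Lemma 1.** *Let $\tau:\mathfrak A\to\mathfrak T$ be a homomorphism. Assume that every $x$ satisfies exactly the concept names in $\tau(x)$ and has, for every $\exists R.E\in\tau(x)$, an $R$-successor $y$ with $E\in\tau(y)$. Then $\mathfrak A$ is a model of $\mathcal O$ and $\mathrm{tp}=\tau$.*

In particular, $\mathfrak T$ is a model of $\mathcal O$ in which $t$ has type $t$. For $E\in\mathrm{sub}(\mathcal O)$, write $\mathfrak A\Vdash E(d)$ if $E\in h(d)$ for all homomorphisms $h:\mathfrak A\to\mathfrak T$.

**Lemma 2 (cf. [2, 15]).**

1. *$(\mathcal O,\mathcal D)\models E(a)$ iff $\mathcal D\Vdash E(a)$.*
2. *If $\mathfrak A\Vdash E(d)$ and $h:\mathfrak A\to\mathfrak B$ is a homomorphism, then $\mathfrak B\Vdash E(h(d))$.*
3. *If $\mathfrak A\Vdash E(d)$, then $\mathcal D\Vdash E(d)$ for some finite substructure $\mathcal D$ of $\mathfrak A$.*

*Proof.* Points 1 and 2 follow by composing homomorphisms. Point 3 follows by compactness, as $\mathfrak T$ is finite. ∎

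Finally, the *$n$-layering* $\mathfrak A^{[n]}$ of $\mathfrak A$ is its product with a reflexive path, a construction familiar from [12]. Its elements are the pairs $(d,i)$ with $d\in\mathrm{dom}(\mathfrak A)$ and $0\le i\le n$. The pair $(d,i)$ satisfies the same concept names as $d$. There is an $R$-edge from $(d,i)$ to $(e,j)$ iff $(d,e)\in R^{\mathfrak A}$ and $|i-j|\le1$.

The projection to $\mathfrak A$ is a bisimulation, so $(d,i)$ and $d$ satisfy the same concepts. Changing concept names on layer $n$ does not affect concepts of depth less than $n$ on layer 0.

## 3 Weak Proxies

**Definition 1.** A *weak sample* is a labeled KB with ontology $\mathcal O$ that is weakly separated by $C_0$. A concept $C$ with $\mathrm{sig}(C)\subseteq\Sigma$ is a *weak Σ-proxy* for $C_0$ if it weakly separates all weak samples, that is, if for all $\mathcal D$ and all constants $a$ of $\mathcal D$,

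$$(\mathcal O,\mathcal D)\models C(a)\quad\text{iff}\quad(\mathcal O,\mathcal D)\models C_0(a).$$

For *projective* proxies, we only require $\mathrm{sig}(C)\cap\mathrm{sig}(\mathcal O)\subseteq\Sigma$.

> PROBLEM: (Projective) weak proxy existence
> INPUT: An ontology $\mathcal O$, a concept $C_0$, and a signature Σ
> QUESTION: Does $C_0$ have a (projective) weak Σ-proxy?

Databases may use the excluded symbols. Even so, a proxy can exist when there is no explicit definition.

*Example 1.* Let $\mathcal O=\{\mathsf{Female}\sqsubseteq C\}$ with $C=\forall\mathsf{memberOf}.\neg\mathsf{MensClub}$, and let $\Sigma=\mathrm{sig}(C)$. No Σ-concept is equivalent to $\mathsf{Female}$ w.r.t. $\mathcal O$, since $\mathsf{Female}$ can be made empty in any model.

Yet $C$ is a weak Σ-proxy for $\mathsf{Female}$. If $(\mathcal O,\mathcal D)$ is satisfiable and $\mathsf{Female}(a)\notin\mathcal D$, then making $a$ a member of a new men's club turns $\mathcal D$ into a model that refutes $C(a)$. Thus $C$ retrieves exactly the individuals recorded as female.

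It can also happen that every sample is separable and no proxy exists.

*Example 2.* Let $\mathcal O=\{G\sqsubseteq\neg B\sqcap\forall r.G\}$, $C_0=\neg G$, and $\Sigma=\{r,B\}$. A satisfiable KB entails $C_0(a)$ iff its database has an $r$-path from $a$ to $B$. Every weak sample with $k$ constants is therefore separated by $\bigsqcup_{i<k}\exists r^i.B$.

Assume that $C$ is a weak proxy of depth less than $n$. Then $\mathcal O$ and $\{G(b),r(b,b)\}$ have a model $\mathfrak A$ in which $d=b^{\mathfrak A}$ does not satisfy $C$. In $\mathfrak A^{[n]}$, make $G$ empty and add $(d,n)$ to $B$. The result is a model of $\mathcal O$ in which $(d,0)$ has an $r$-path to $B$ but does not satisfy $C$. This path, taken as a database, entails $C_0$ but not $C$ at its first element, a contradiction.

## 4 Weak Proxies: Decidable Cases

We first show that for concept names, a single sample decides the matter.

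**Theorem 2.** *Let $C_0$ be a concept name $A$. Then the following conditions are equivalent and can be decided in 3ExpTime:*

1. *$A$ has a weak Σ-proxy;*
2. *$A$ has a projective weak Σ-proxy;*
3. *every weak sample is projectively weakly Σ-separable.*

*Proof.* Clearly 1 ⇒ 2 ⇒ 3. If $A$ is unsatisfiable w.r.t. $\mathcal O$, then ⊥ is a proxy. Otherwise, let $S$ be the weak sample whose database is the disjoint union of $\mathfrak T$ and $\{A(a)\}$, with $P=\{a\}$ and $N=\{t\in T\mid A\notin t\}$. Condition 3 implies that $S$ is projectively separable.

Conversely, assume that $S$ is projectively separable. By Theorem 1(2), it is separated by a Σ-concept $C$. Since $C$ is entailed at $a$, we have $\mathcal O\models A\sqsubseteq C$. If $(\mathcal O,\mathcal D)\not\models A(b)$, then there is a homomorphism $h:\mathcal D\to\mathfrak T$ with $h(b)\in N$. Composing with $h$, a model that refutes $C(h(b))$ in $S$ shows that $(\mathcal O,\mathcal D)\not\models C(b)$. Hence $C$ is a weak Σ-proxy.

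The upper bound follows from Theorem 1(2), as $S$ has exponential size. ∎

For compound targets, Example 2 shows that Condition 3 is strictly weaker than Condition 1. It nevertheless remains decidable.

**Theorem 3.** *Given $\mathcal O$, $C_0$, and Σ, it is decidable whether every weak sample is projectively weakly Σ-separable.*

The rest of this section contains the proof. A *positive instance* is a pair $\mathcal D,a$ such that $(\mathcal O,\mathcal D)$ is satisfiable and entails $C_0(a)$. For $k\ge1$ and a type $t$ with $C_0\notin t$, we define a weak sample $S_{k,t}$. Its database is the disjoint union of $\mathfrak T$ and all positive instances with at most $k$ constants, up to renaming. The positive examples are the distinguished constants of these instances, and the only negative example is $t$.

It suffices to decide whether all $S_{k,t}$ are projectively separable. Indeed, take a weak sample $((\mathcal O,\mathcal D),P,N)$ with $k$ constants. For each $b\in N$, there is a homomorphism $h:\mathcal D\to\mathfrak T$ with $C_0\notin h(b)$. A concept that separates $S_{k,h(b)}$ is entailed at all $a\in P$ and not at $b$. The conjunction of these concepts over $b\in N$ separates the sample.

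We next describe all models with a functional bisimulation to a given structure $\mathfrak A$. Let $e_{\mathfrak A}$ be the greatest map $\varepsilon:\mathrm{dom}(\mathfrak A)\to2^T$ such that for all $\theta\in\varepsilon(d)$ and all Σ-roles $R$:

- **(E1)** $\theta$ and $d$ agree on the concept names in Σ;
- **(E2)** if $(d,d')\in R^{\mathfrak A}$, then $(\theta,\theta')\in R^{\mathfrak T}$ for some $\theta'\in\varepsilon(d')$;
- **(E3)** if $\exists R.E\in\theta$, then there are $(d,d')\in R^{\mathfrak A}$ and $\theta'\in\varepsilon(d')$ with $(\theta,\theta')\in R^{\mathfrak T}$ and $E\in\theta'$.

For an arbitrary map $\varepsilon:\mathrm{dom}(\mathfrak A)\to2^T$, define a structure $\mathfrak A\otimes\varepsilon$. Its elements are the pairs $(d,\theta)$ with $\theta\in\varepsilon(d)$, and the types. Put $\tau(d,\theta)=\tau(\theta)=\theta$. An element $x$ satisfies the concept names in $\tau(x)$. There is an $R$-edge from $x$ to $y$ iff $(\tau(x),\tau(y))\in R^{\mathfrak T}$ and one of the following holds:

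- $R$ is not a Σ-role;
- $x$ and $y$ are both types;
- $x=(d,\theta)$, $y=(d',\theta')$, and $(d,d')\in R^{\mathfrak A}$.

**Lemma 3.** *Some model $\mathfrak B$ of $(\mathcal O,\mathcal D)$ satisfies $\mathfrak B,a^{\mathfrak B}\sim^f_\Sigma\mathfrak A,d$ iff some homomorphism $\mathcal D\to\mathfrak A\otimes e_{\mathfrak A}$ maps $a$ to a pair $(d,\theta)$.*

*Proof.* For "if", $\mathfrak A\otimes e_{\mathfrak A}$ is a model of $\mathcal O$ by Lemma 1. Pairs find their witnesses for Σ-roles by (E3), and all other witnesses are found among the types. By (E1) and (E2), the map $(d',\theta)\mapsto d'$ is a functional Σ-bisimulation.

For "only if", let $f$ be the functional bisimulation. The map $d'\mapsto\{\mathrm{tp}(x)\mid f(x)=d'\}$ satisfies (E1)–(E3), so it is contained in $e_{\mathfrak A}$. The domain of $f$ is closed under Σ-edges in both directions, and $f$ preserves them. Sending $x$ to $(f(x),\mathrm{tp}(x))$ if $f(x)$ is defined, and to $\mathrm{tp}(x)$ otherwise, thus gives a homomorphism from $\mathfrak B$ to $\mathfrak A\otimes e_{\mathfrak A}$. ∎

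Call $(\mathfrak A,\varepsilon)$ *$k$-safe at $d$* if no positive instance $\mathcal D,a$ with at most $k$ constants has a homomorphism to $\mathfrak A\otimes\varepsilon$ that maps $a$ to a pair $(d,\theta)$.

Let $\beta=|\mathrm{sub}(\mathcal O)|+|T|$. A *β-forest* has the types as its roots, with the role edges of $\mathfrak T$ between them. Below each root is a tree in which every node has at most β children, each joined to its parent by a single edge. We view a β-forest as a candidate model of $(\mathcal O,\mathfrak T)$ in which each constant $t$ denotes the root $t$.

**Lemma 4.** *$S_{k,t}$ is projectively weakly Σ-separable iff some β-forest $\mathfrak F$ is a model of $(\mathcal O,\mathfrak T)$ such that $(\mathfrak F,e_{\mathfrak F})$ is $k$-safe at $t$.*

*Proof.* For "if", add to $\mathfrak F$ disjoint forest models of finite outdegree for the positive instances. A bisimulation that starts at $t$ can be restricted to $\mathfrak F$. So Lemma 3 and Theorem 1(1) apply.

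For "only if", Theorem 1(1) and Lemma 3 give a model $\mathfrak A$ of $(\mathcal O,\mathfrak T)$ such that $(\mathfrak A,e_{\mathfrak A})$ is $k$-safe at $t^{\mathfrak A}$. The map $e_{\mathfrak A}$ is the limit of a decreasing sequence $(\varepsilon_\alpha)$. Here $\varepsilon_0(d)=T$, successor steps remove the types that violate one of (E1)–(E3), and limit steps take intersections. At each element $d$, select at most β edges:

- a witness for each existential restriction in $\mathrm{tp}(d)$;
- for each type that is removed at $d$ because of (E2), an edge responsible for this.

Build $\mathfrak F$ by unraveling $\mathfrak A$ along the selected edges, starting from $c^{\mathfrak A}$ below each root $c$. Let $\pi:\mathfrak F\to\mathfrak A$ be the natural homomorphism, and give $x$ the concept names of $\pi(x)$. By Lemma 1, $\mathfrak F$ is a model of $(\mathcal O,\mathfrak T)$.

We show by induction on α that $e_{\mathfrak F}(x)\subseteq\varepsilon_\alpha(\pi(x))$ for all $x$. Only the successor step needs an argument. Let $\theta\in e_{\mathfrak F}(x)$. Then θ satisfies (E1) at $\pi(x)$. It satisfies (E3) with respect to $\varepsilon_\alpha$, by applying π and the induction hypothesis to the witnesses at $x$. If it violated (E2), then the selected edge would have a copy at $x$, and θ would violate (E2) for $e_{\mathfrak F}$. So θ is not removed.

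Thus π induces a homomorphism $\mathfrak F\otimes e_{\mathfrak F}\to\mathfrak A\otimes e_{\mathfrak A}$, and $(\mathfrak F,e_{\mathfrak F})$ is $k$-safe at $t$. ∎

*Proof of Theorem 3.* Fix $t$ with $C_0\notin t$. The forest in Lemma 4 may depend on $k$, which we handle by passing to limits.

Encode pairs $(\mathfrak F,\varepsilon)$ as labelings of $|T|$ copies of the full β-ary tree. A label records whether the node is present, the edge to its parent, its concept names, and its value under ε. The codes form a compact space in the product topology. Let $\mathcal M$ be the set of codes in which $\mathfrak F$ is a model of $(\mathcal O,\mathfrak T)$ and $\varepsilon=e_{\mathfrak F}$. Let $\mathcal S_k$ be the set of codes that are $k$-safe at $t$. We must decide whether $\mathcal M\cap\mathcal S_k\ne\emptyset$ for all $k$.

Membership in $\mathcal S_k$ depends only on the first $k$ levels. To see this, let $h$ be a homomorphism that violates $k$-safety. Replace $h(c)$ by $\tau(h(c))$ for all constants $c$ not connected to $a$ by Σ-edges. The result is still a homomorphism, and it only involves nodes at distance less than $k$ from $t$.

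Hence the $\mathcal S_k$ form a decreasing sequence of sets that are both open and closed. Let $\overline{\mathcal M}$ be the topological closure of $\mathcal M$. As $\mathcal S_k$ is open, it meets $\mathcal M$ iff it meets $\overline{\mathcal M}$. By compactness, this happens for all $k$ iff

$$\overline{\mathcal M}\cap\bigcap_k\mathcal S_k\neq\emptyset.\tag{$*$}$$

We express $(*)$ in monadic second-order logic (MSO).

- $\mathcal M$ is MSO-definable because $e_{\mathfrak F}$ is a monadic greatest fixpoint.
- A code is in $\overline{\mathcal M}$ iff on every finite set of nodes it agrees with some code in $\mathcal M$. Finiteness is MSO-definable on these trees.
- Every finite substructure of $\mathfrak F\otimes\varepsilon$ maps to $\mathfrak T$ via τ and is thus satisfiable with $\mathcal O$. By Lemma 2, a code is therefore in all $\mathcal S_k$ iff for each $\theta\in\varepsilon(t)$ some homomorphism $\mathfrak F\otimes\varepsilon\to\mathfrak T$ maps $(t,\theta)$ to a type without $C_0$. Such a homomorphism is given by $|T|^2$ sets of nodes and a map $T\to T$, subject to first-order conditions.

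So $(*)$ is decidable by Rabin's theorem [17]. ∎

## 5 Weak Proxies: Undecidability

**Theorem 4.** *Projective and non-projective weak proxy existence are undecidable in 𝒜ℒ𝒞ℐ. This holds even if $\mathcal O$ and $C_0$ are in 𝒜ℒ𝒞 and $\mathrm{sig}(\mathcal O)\setminus\Sigma$ consists of a single concept name.*

We reduce the word problem for groups: given a finite presentation and a word $w$, it is undecidable whether $w=1$ [3, 16]. We first turn it into a statement about colorings, which is used again in Section 7.

A *palette* is a finite set Γ of colors with a reflexive and symmetric relation ≈ and subsets $X_1,X_2,X_3$ that intersect pairwise but satisfy $X_1\cap X_2\cap X_3=\emptyset$.

A *marked graph* is a possibly infinite directed graph with edge relation $r$ and three sets of vertices $B_1,B_2,B_3$. A *coloring* is a map $c$ from its vertices to Γ with $c(d)\approx c(e)$ for all edges $(d,e)$ and $c(B_i)\subseteq X_i$ for all $i$. Distances and components refer to $r$-edges and ignore their direction. A marked graph is *$m$-spread* if no vertex in $B_3$ is at distance at most $m$ from both $B_1$ and $B_2$.

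For $\ell,n\ge1$, the *rectangle* $\mathfrak R_{\ell,n}$ is the marked graph with vertices $(p,i)$, where $0\le p\le\ell$ and $0\le i\le n$. It has an edge from $(p,i)$ to $(p+1,j)$ whenever $|i-j|\le1$, and

$$B_1=\{(p,i)\mid p=0\text{ or }i=n\},\qquad B_2=\{(p,i)\mid p=\ell\text{ or }i=n\},\qquad B_3=\{(p,i)\mid i=0\}.$$

**Lemma 5.** *From a finite group presentation and a word $w$, one can compute a palette such that:*

1. *if $w=1$, then there is an $m$ such that every $m$-spread marked graph has a coloring;*
2. *if some rectangle has a coloring, then $w=1$.*

*Proof.* Add a generator $g$ and the relation $g=w$. In the presentation complex, $g$ is an embedded circle λ that is contractible iff $w=1$. Triangulate the complex so that λ is a subcomplex, and subdivide barycentrically. In the resulting finite simplicial complex $Z$, the circle λ is *full*: every simplex with all vertices on λ belongs to λ. Cut λ at three vertices into arcs $\lambda_1,\lambda_2,\lambda_3$. Any two arcs share exactly one vertex, so the arcs are full as well.

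The colors are the pairs $(v,\sigma)$, where σ is a simplex of $Z$ and $v$ is a vertex of σ. Put $(v,\sigma)\approx(v',\sigma')$ if $v\in\sigma'$ and $v'\in\sigma$. Let $X_i$ contain the colors $(v,\sigma)$ with $v$ on $\lambda_i$. This is a palette.

*Point 1.* The set $\Delta=\{x\in[0,1]^3\mid\max_ix_i=1\}$ consists of three faces of a cube and is homeomorphic to a disc. Its boundary consists of the three arcs $\Delta_i=\{x\in\Delta\mid x_i=0\}$. As λ is contractible, there is a continuous map $f:\Delta\to Z$ with $f(\Delta_i)=\lambda_i$ for all $i$.

The open stars of the vertices cover $Z$. By Lebesgue's number lemma, there is an integer $\mu\ge1$ such that $f$ maps every closed ball of radius $1/\mu$ in Δ, in the maximum norm, into one open star. Put $m=2\mu$.

For a vertex $d$ of an $m$-spread graph, define $x_d\in[0,1]^3$ by

$$(x_d)_i=\min\{\mathrm{dist}(d,B_i),\mu\}/\mu.$$

If all three distances were less than μ, then some vertex in $B_3$ would be within distance $m$ of both $B_1$ and $B_2$. So $x_d\in\Delta$.

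Let $v_d$ be a vertex whose open star contains the image of the ball around $x_d$. Let $\sigma_d$ be the smallest simplex containing $f(x_d)$. If $e$ is equal or adjacent to $d$, then $x_d$ lies in the ball around $x_e$. Hence $f(x_d)$ lies in the open star of $v_e$, that is, $v_e\in\sigma_d$. If $d\in B_i$, then $x_d\in\Delta_i$ and so $\sigma_d$ belongs to $\lambda_i$. Thus $d\mapsto(v_d,\sigma_d)$ is a coloring.

*Point 2.* Let $d\mapsto(v_d,\sigma_d)$ be a coloring of $\mathfrak R_{\ell,n}$. Triangulate $[0,\ell]\times[0,n]$ by the triangles

$$\{(p,i),(p+1,i),(p+1,i+1)\}\quad\text{and}\quad\{(p,i),(p,i+1),(p+1,i+1)\}.$$

Each triangle has a vertex $d$ that is adjacent in $\mathfrak R_{\ell,n}$ to the other two, namely $(p,i)$ and $(p+1,i+1)$, respectively. So $e\mapsto v_e$ sends the triangle into $\sigma_d$, and is therefore a simplicial map to $Z$.

By fullness, the left, right, and bottom sides are mapped into $\lambda_1$, $\lambda_2$, and $\lambda_3$. The top side is mapped to the vertex $\lambda_1\cap\lambda_2$, and the two bottom corners to the other two cut vertices. Since arcs are contractible, the image of the boundary is homotopic to λ traversed once. It extends over the rectangle, so λ is contractible. ∎

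Fix this palette. We must represent colors in such a way that a database cannot prescribe them. For this, we use a variant of a hiding technique of Lutz and Wolter [15]. Take role names $s$ and $s_j$ for $j\in\Gamma\cup\{*\}$, and put

$$F_j=\exists s_j.\forall s.\bot,\qquad F_X=\bigsqcup_{\gamma\in X}F_\gamma\quad\text{for }X\subseteq\Gamma.$$

In any structure, the concepts $F_j$ can be *reset* to arbitrary sets $Y_j$ without removing atoms. Add an $s$-loop at every element. Then add a new element $z$ without outgoing edges, and $s_j$-edges from all elements of $Y_j$ to $z$. Only $z$ satisfies $\forall s.\bot$ afterwards, so $F_j$ has extension $Y_j$.

Write $[\gamma]=\{\delta\mid\delta\approx\gamma\}$. The ontology $\mathcal O_{\mathrm{col}}$ contains, for all colors $\gamma\ne\delta$ and $i\in\{1,2\}$,

$$F_\gamma\sqcap F_\delta\sqsubseteq\bot,\qquad F_\gamma\sqsubseteq\forall r.F_{[\gamma]},\qquad\exists r.F_\gamma\sqsubseteq F_{[\gamma]},\qquad F_\Gamma\sqcap B_i\sqsubseteq F_{X_i}.$$

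In its models, $F_\Gamma$ is a union of components. On these components, the $F_\gamma$ define a coloring, except that nothing is said about $B_3$.

We also use the 𝒜ℒ𝒞ℐ-concept

$$\mathsf{Far}_m=\neg(\Diamond^mB_1\sqcap\Diamond^mB_2),\qquad\text{where }\Diamond E=E\sqcup\exists r.E\sqcup\exists r^-.E.$$

It holds at the elements that are not within distance $m$ of both $B_1$ and $B_2$.

Now let $\mathcal O$ extend $\mathcal O_{\mathrm{col}}$ by the following inclusions:

- **(W1)** $F_*\sqsubseteq F_{X_3}\sqcap\forall r.F_*$
- **(W2)** $G\sqsubseteq\neg B_2\sqcap\forall r.G$ and $\exists r.G\sqsubseteq G$
- **(W3)** $\exists u.\top\sqsubseteq\exists u.(B_1\sqcap\neg F_\Gamma\sqcap\exists r.\top)$
- **(W4)** $\top\sqsubseteq\forall r.(B_2\sqcup\exists r.\top)$

Set $\Sigma=\mathrm{sig}(\mathcal O)\setminus\{G\}$ and $C_0=\neg E_0$, where $E_0=\forall u.(F_*\sqcup G)$. Our candidate proxies are the concepts $\neg E'_m$, where

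$$E'_m=\forall u.\big(F_*\sqcup(\neg F_\Gamma\sqcap L_m)\big)$$

and $L_m$ is the conjunction of $\forall r^{2m+2}.\bot$ and all $\forall r^j.\mathsf{Far}_m$ with $0\le j\le2m+1$.

The idea is that (W3) and (W4) create an uncolored path that starts in $B_1$. The concept $E_0$ uses $G$ to keep the whole component of this path free of $B_2$. A proxy cannot do so, and layering the path then produces a rectangle.

For a structure $\mathfrak A$ and an element $a$, let $\mathbb G(\mathfrak A,a)$ be the marked graph given by $r$, $B_1$, and $B_2$ in $\mathfrak A$. Its set $B_3$ consists of the $u$-successors of $a$ and everything reachable from them by directed $r$-paths. If $h:\mathcal D\to\mathfrak A$ is a homomorphism, then colorings of $\mathbb G(\mathfrak A,h(a))$ pull back to $\mathbb G(\mathcal D,a)$.

Call $\mathcal D,a$ *good* if $\mathbb G(\mathcal D,a)$ has a coloring and no component of $\mathcal D$ meets both $G$ and $B_2$.

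**Lemma 6.**

1. *If $\mathcal D,a$ is good, then it admits $E_0$ and each $E'_m$.*
2. *If $\mathcal D,a$ admits $E_0$, then it is good.*
3. *If every $m$-spread graph has a coloring and $\mathcal D,a$ admits $E'_m$, then it is good.*

*Proof. Point 1.* Let $c$ be a coloring of $\mathbb G(\mathcal D,a)$. Extend $G$ to all components of $\mathcal D$ that meet it, and add an $r$-loop at every constant. Next add a disjoint *tail* with first element $e_0\in B_1$:

- for $E_0$, the tail is a single element $e_0\in G$ with an $r$-loop;
- for $E'_m$, it is an $r$-path $e_0,\dots,e_{2m+1}$ with $e_{2m+1}\in B_2$.

Add a $u$-edge from every constant to $e_0$. Finally, reset each $F_\gamma$ to $c^{-1}(\gamma)$ and $F_*$ to the set $B_3$ of $\mathbb G(\mathcal D,a)$.

The result satisfies $\mathcal O_{\mathrm{col}}$ and (W1), because $c$ is a coloring, ≈ is reflexive, and $B_3$ is closed under $r$-successors. It satisfies (W2) by goodness, and (W3) and (W4) because of the tail and the loops. Every $u$-successor of $a$ other than $e_0$ is in $F_*$. The element $e_0$ satisfies $G$ in the first case and $\neg F_\Gamma\sqcap L_m$ in the second.

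*Points 2 and 3.* Let $\mathfrak A$ be a model of $(\mathcal O,\mathcal D)$ in which $d=a^{\mathfrak A}$ satisfies the concept in question. By (W2), no component of $\mathcal D$ meets both $G$ and $B_2$. It remains to color $\mathbb G(\mathfrak A,d)$, which we do for each component $W$ separately.

If $W$ contains no $u$-successor of $d$, then it misses $B_3$, and a constant color from $X_1\cap X_2$ will do. If $W$ contains such successors and all of them satisfy $F_*$, then $W$ lies in $F_\Gamma$, and the $F_\gamma$ color it by (W1).

Otherwise, some $u$-successor of $d$ in $W$ is not in $F_*$. For Point 2, this successor is in $G$. So $W$ misses $B_2$, and we use a constant color from $X_1\cap X_3$. For Point 3, it is not in $F_\Gamma$. So $W$ is disjoint from $F_\Gamma$, and hence from $F_*$. All $u$-successors of $d$ in $W$ then satisfy $L_m$. Thus $W$ is $m$-spread and has a coloring. ∎

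If $w=1$, take $m$ from Lemma 5. By Lemma 6, the same pairs $\mathcal D,a$ admit $E_0$ and $E'_m$. Hence $\neg E'_m$ is a weak Σ-proxy for $C_0$. The next lemma completes the proof of Theorem 4.

**Lemma 7.** *If $C_0$ has a projective weak Σ-proxy, then $w=1$.*

*Proof.* Let $E$ be the negation of the proxy. Then $G$ does not occur in $E$, and the same pairs admit $E$ and $E_0$. Let $n$ exceed the depth of $E$.

The pair $\{u(b,b')\},b$ is good and so admits $E$. Thus there is a model $\mathfrak A$ of $\mathcal O$ with an element $d\in E^{\mathfrak A}$ that has a $u$-successor. By (W3) and (W4), there is an $r$-path $e_0,\dots,e_\ell$ with $1\le\ell\le n$ such that:

- $e_0$ is a $u$-successor of $d$ that is in $B_1$ and not in $F_\Gamma$;
- $\ell=n$ or $e_\ell\in B_2^{\mathfrak A}$.

The $e_p$ need not be distinct. None of them is in $F_\Gamma$.

Obtain $\mathfrak B$ from $\mathfrak A^{[n]}$ by making $G$ empty and adding all $(e_p,n)$ to $B_1$ and $B_2$. These changes do not affect the concepts $F_j$. Thus (W1) still holds, and so does $\mathcal O_{\mathrm{col}}$, as the $(e_p,n)$ are outside $F_\Gamma$. The inclusions (W2) hold vacuously, and $B_1,B_2$ occur only positively in (W3) and (W4). So $\mathfrak B$ is a model of $\mathcal O$. By the choice of $n$, we have $(d,0)\in E^{\mathfrak B}$.

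Let $\mathcal D$ consist of $u(a,(0,0))$ and the $r$-, $B_1$-, and $B_2$-atoms of $\mathfrak R_{\ell,n}$. If $\ell=n$, keep the $B_2$-atoms only in the top row. The map $a\mapsto(d,0)$, $(p,i)\mapsto(e_p,i)$ is a homomorphism from $\mathcal D$ to $\mathfrak B$. So $\mathcal D,a$ admits $E$, and hence $E_0$. By Lemma 6, $\mathbb G(\mathcal D,a)$ has a coloring.

In this graph, $B_3=\{(p,i)\mid i\le p\}$. If $\ell=n$, then $(n,n)$ lies in all three sets $B_i$, which is impossible since $X_1\cap X_2\cap X_3=\emptyset$. So $\ell<n$, and we have a coloring of $\mathfrak R_{\ell,n}$. By Lemma 5, $w=1$. ∎

## 6 Strong Proxies

**Definition 2.** A *strong sample* is a labeled KB with ontology $\mathcal O$ that is strongly separated by $C_0$. A concept or FO-formula $\varphi(x)$ over Σ is a *strong Σ-proxy* for $C_0$ if it strongly separates all strong samples, that is, if for all $\mathcal D$ and all constants $a$ of $\mathcal D$:

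1. $(\mathcal O,\mathcal D)\models C_0(a)$ implies $(\mathcal O,\mathcal D)\models\varphi(a)$;
2. $(\mathcal O,\mathcal D)\models\neg C_0(a)$ implies $(\mathcal O,\mathcal D)\models\neg\varphi(a)$.

*Projective* strong proxies may also use symbols outside $\mathrm{sig}(\mathcal O)$.

The arguments in Example 2 apply unchanged to strong samples and strong 𝒜ℒ𝒞ℐ-proxies. So the existence of a proxy is again more demanding than separability of every sample. The latter is decided by one structure.

Following [9], a set Φ of types is *amalgamable* if its members are realized in models of $\mathcal O$ by pairwise Σ-bisimilar elements. The amalgamable sets can be computed in double exponential time [9, Section 7]. Write $\Phi\rightsquigarrow_R\Phi'$ if, in $\mathfrak T$, every type in Φ has an $R$-successor in Φ′ and every type in Φ′ has an $R$-predecessor in Φ.

The structure $\mathfrak U$ has as elements all $(t,\Phi)$ with Φ amalgamable and $t\in\Phi$. Such a pair satisfies the concept names in $t$. There is an $R$-edge from $(t,\Phi)$ to $(t',\Phi')$ iff $(t,t')\in R^{\mathfrak T}$ and, in case $R$ is a Σ-role, $\Phi\rightsquigarrow_R\Phi'$.

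**Theorem 5.** *The following conditions are equivalent and can be decided in 2NExpTime:*

1. *every strong sample is strongly Σ-separable by an 𝒜ℒ𝒞ℐ-concept;*
2. *there are no elements $x=(t,\Phi)$ and $y=(t',\Phi)$ with $\mathfrak U\Vdash C_0(x)$ and $\mathfrak U\Vdash\neg C_0(y)$.*

*Proof.* We first check that Lemma 1 applies to $\mathfrak U$. Let $\exists R.E\in t\in\Phi$. If $R$ is not a Σ-role, take a witness $t'$ for $t$ in $\mathfrak T$ and use $(t',\{t'\})$. Otherwise, realize the types $\theta\in\Phi$ by bisimilar elements $d_\theta$. Choose an $R$-successor $e_t$ of $d_t$ in $E$, and $R$-successors $e_\theta$ of the other $d_\theta$ that are bisimilar to $e_t$. Then $(\mathrm{tp}(e_t),\{\mathrm{tp}(e_\theta)\mid\theta\in\Phi\})$ is a witness.

So $\mathfrak U$ is a model of $\mathcal O$. The types in an amalgamable set agree on the concept names in Σ. By the definition of $\rightsquigarrow_R$, having the same second component is therefore a Σ-bisimulation on $\mathfrak U$.

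"1 ⇒ 2". If $x$ and $y$ violate Condition 2, then $((\mathcal O,\mathfrak U),\{x\},\{y\})$ is a strong sample. The model $\mathfrak U$ and Theorem 1(3) show that it is not separable.

"2 ⇒ 1". Assume that some strong sample is not separable. Take the disjoint union $\mathfrak A$ of the two models from Theorem 1(3). By Lemma 2, it has Σ-bisimilar elements $d,e$ with $\mathfrak A\Vdash C_0(d)$ and $\mathfrak A\Vdash\neg C_0(e)$.

Let $\Phi_x$ be the set of types of the elements of $\mathfrak A$ that are Σ-bisimilar to $x$. The back and forth conditions show that $x\mapsto(\mathrm{tp}(x),\Phi_x)$ is a homomorphism to $\mathfrak U$. As $\Phi_d=\Phi_e$, the images of $d$ and $e$ violate Condition 2.

To verify Condition 2, compute $\mathfrak U$. For every pair $x,y$ with the same second component, guess a homomorphism $h:\mathfrak U\to\mathfrak T$ with $C_0\notin h(x)$ or $C_0\in h(y)$. ∎

## 7 Strong Proxies: Undecidability

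In contrast to Theorem 2, strong proxy existence is undecidable even for the excluded concept name itself.

**Theorem 6.** *Let $\mathcal L$ be any fragment of FO that contains 𝒜ℒ𝒞ℐ. Given an 𝒜ℒ𝒞-ontology $\mathcal O$ and a concept name $G$, it is undecidable whether $G$ has a strong Σ-proxy in $\mathcal L$, where $\Sigma=\mathrm{sig}(\mathcal O)\setminus\{G\}$. The same holds for projective strong proxies.*

We reuse the palette from Lemma 5. For $i\in\{1,2\}$, take a role name $h_i$ and put $H_i=\exists h_i.(G\sqcap\forall s.\bot)$. Let $\mathcal O$ extend $\mathcal O_{\mathrm{col}}$ by:

- **(S1)** $H_i\sqsubseteq\neg B_i\sqcap\forall r.H_i$ and $\exists r.H_i\sqsubseteq H_i$, for $i\in\{1,2\}$
- **(S2)** $G\sqsubseteq\forall u.\big(F_{X_3}\sqcup(\neg F_\Gamma\sqcap(H_1\sqcup H_2))\big)$

Thus the component of an uncolored $u$-successor of a $G$-element misses $B_1$ or $B_2$. Without $G$, one can only say that $B_1$ or $B_2$ is far away. The following two lemmas prove Theorem 6.

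**Lemma 8.** *If $w=1$, then $G$ has a strong Σ-proxy in 𝒜ℒ𝒞ℐ.*

*Proof.* Take $m$ from Lemma 5 and let

$$C=\forall u.\big(F_{X_3}\sqcup(\neg F_\Gamma\sqcap\mathsf{Far}_m)\big).$$

By (S1) and (S2), $\mathcal O\models G\sqsubseteq C$. This gives Condition 1 of Definition 2. For Condition 2, we show that if $\mathcal D,a$ admits $C$, then it admits $G$.

Let $\mathfrak A$ be a model of $(\mathcal O,\mathcal D)$ with $d=a^{\mathfrak A}\in C^{\mathfrak A}$. Let $W$ be the set of elements outside $F_\Gamma$, $H_1$, and $H_2$. It is a union of components. View $W$ as a marked graph in which $B_3$ is the set of $u$-successors of $d$ in $W$. These satisfy $\mathsf{Far}_m$, so $W$ is $m$-spread and has a coloring $c$.

Reset each $F_\gamma$ to $F_\gamma^{\mathfrak A}\cup c^{-1}(\gamma)$, using a new element $z$. Add $h_i$-edges from all elements of $H_i^{\mathfrak A}$ to $z$, and add $d$ and $z$ to $G$. In the resulting structure, $H_1$ and $H_2$ have their old extensions. It satisfies $\mathcal D$, $\mathcal O_{\mathrm{col}}$, and (S1).

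It remains to check (S2). The element $z$ has no $u$-successors. The $u$-successors of elements of $G^{\mathfrak A}$ lie outside $W$, where no $F_\gamma$ has changed. Finally, a $u$-successor of $d$ is of one of three kinds:

- it is in $F_\Gamma^{\mathfrak A}$, and then in $F_{X_3}$ since $d\in C^{\mathfrak A}$;
- it is in $W$, and has received a color in $X_3$;
- it is in $H_1$ or $H_2$ and is still outside $F_\Gamma$.

So we have a model of $(\mathcal O,\mathcal D)$ in which $a$ satisfies $G$. ∎

**Lemma 9.** *If $w\ne1$, then no FO-formula $\varphi(x)$ without $G$ satisfies Conditions 1 and 2 of Definition 2 for the target $G$.*

*Proof.* Assume that φ satisfies Condition 2. For $n\ge1$, let $\mathcal D_n$ consist of the $r$-, $B_1$-, and $B_2$-atoms of $\mathfrak R_{n,n}$ and the atoms $u(a,(p,0))$ for $0\le p\le n$.

We claim that $(\mathcal O,\mathcal D_n)\models\neg G(a)$. In any model, the rectangle is mapped into one component. This component meets $B_1$ and $B_2$, so it is disjoint from $H_1$ and $H_2$. If $a$ satisfied $G$, then (S2) would put the bottom row into $F_{X_3}$. The $F_\gamma$ would then color $\mathfrak R_{n,n}$, contradicting Lemma 5. Hence the claim holds, and $(\mathcal O,\mathcal D_n)\models\neg\varphi(a)$.

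Obtain $\mathfrak A_n$ from $\mathcal D_n$ by giving every vertex of the rectangle a new $h_1$-successor and a new $h_2$-successor of its own. All other symbols are empty. Then $G$ and all $F_\gamma$ and $H_i$ are empty, so $\mathfrak A_n$ is a model of $(\mathcal O,\mathcal D_n)$. Thus $\mathfrak A_n\models\neg\varphi(a)$.

Let $\mathfrak A,a$ be a non-principal ultraproduct of the $\mathfrak A_n,a$. By Łoś's theorem:

- (a) $\mathfrak A\models\neg\varphi(a)$, and $s$ and all $s_\gamma$ are empty;
- (b) only $a$ has $u$-successors, and each of them lies on an $r$-edge;
- (c) every element on an $r$-edge has an $h_1$-successor and an $h_2$-successor;
- (d) every element has at most one incoming edge labeled $h_1$ or $h_2$, and $a$ has none;
- (e) every $u$-successor of $a$ satisfies $\mathsf{Far}_m$ for all $m$.

Point (e) holds because in $\mathfrak A_n$, the vertex $(p,0)$ has distance $p$ from $B_1$ and distance $n-p$ from $B_2$.

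For $i\in\{1,2\}$, let $Y_i$ be the union of those components that contain a $u$-successor of $a$ and miss $B_i$. By (e), every $u$-successor of $a$ lies in $Y_1\cup Y_2$. Reinterpret $G$ as the set that contains $a$ and, for both $i$, the $h_i$-successors of the elements of $Y_i$.

By (a)–(d), $H_i$ now has extension $Y_i$, so (S1) holds. All $F_\gamma$ are empty, so $\mathcal O_{\mathrm{col}}$ holds. The inclusion (S2) holds at $a$, and by (b) it holds vacuously everywhere else.

We have constructed a model of $(\mathcal O,\{G(a)\})$. As $G$ does not occur in φ, it still satisfies $\neg\varphi(a)$. So φ violates Condition 1. ∎

We close with two consequences for both kinds of proxies.

**Corollary 1.** *The following hold for weak and for strong proxies in 𝒜ℒ𝒞ℐ.*

1. *Proxy existence remains undecidable on inputs for which every sample is Σ-separable (projectively, in the weak case).*
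2. *No computable function of the input bounds the size of a smallest proxy whenever one exists.*

*Proof.* The inputs excluded in Point 1 have no proxy, and they can be recognized by Theorems 3 and 5.

For Point 2, it suffices to show that one can decide whether a given concept $C$ is a proxy. This is a case of query containment [2]. Explicitly, let $\mathfrak T'$ be the type structure for $\mathcal O\cup\{C\sqsubseteq C\}$, and let $E,E'$ be among $C$, $C_0$, and their negations. If $(\mathcal O,\mathcal D)$ entails $E(a)$ but not $E'(a)$, then some homomorphism $h:\mathcal D\to\mathfrak T'$ has $E'\notin h(a)$. Then $(\mathcal O,\mathfrak T')$ entails $E$ but not $E'$ at $h(a)$. So the implications in Definitions 1 and 2 need only be tested on the single database $\mathfrak T'$. ∎

## 8 Conclusion

We have asked whether one concept in a restricted signature can separate all samples of a target concept. In 𝒜ℒ𝒞ℐ this is undecidable for both weak and strong separation, already when one concept name is excluded. The problem becomes decidable if the concept may depend on the sample, with helper symbols admitted in the weak case. For the excluded name itself, the two forms of separation differ: the existence of a weak proxy is decidable, and that of a strong proxy is not.

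Several questions remain. We have not proved lower bounds for Theorems 2, 3, and 5, and Theorem 3 covers only the projective case. Our proxies use inverse roles to measure distances, so the case where proxies must be 𝒜ℒ𝒞-concepts is not settled. It would also be interesting to study proxies under Horn ontologies, where our encoding of colorings is not available.
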